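\documentclass[12pt,a4paper,fleqn]{article}
\usepackage{fullpage,amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newenvironment{proof}{{\bf Proof. }}{\hfill$\rule{1ex}{1ex}$\par\medskip}

\def\bbE{\mathbb E}\def\bbP{\mathbb P}\def\bbR{\mathbb R}
\def\bbZ{\mathbb Z}\def\bbT{\mathbb T}\def\bbC{\mathbb C}
\def\BX{\mathbf X}\def\bx{\mathbf x}\def\by{\mathbf y}
\def\tA{{\tt A}}\def\tC{{\tt C}}\def\tI{{\tt I}}\def\tK{{\tt K}}
\def\tQ{{\tt Q}}\def\tT{{\tt T}}
\def\rA{{\rm A}}\def\rB{{\rm B}}\def\rP{{\rm P}}\def\rN{{\rm N}}
\def\rT{{\rm T}}\def\rd{{\rm d}}\def\ri{{\rm i}}
\def\cD{\mathcal D}\def\cK{\mathcal K}\def\cP{\mathcal P}\def\cR{\mathcal R}
\def\cT{\mathcal T}\def\cW{\mathcal W}\def\cZ{\mathcal Z}
\def\vphi{\varphi}\def\eps{\varepsilon}\def\wt{\widetilde}\def\wh{\widehat}
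\def\tr{{\rm tr}\,}\def\HS{{\rm HS}}\def\One{\mathbf 1}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{\bf The inverse problem for weighted entropy rates\\ of Gaussian processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a random process with joint densities $f_n$ and a one-digit weight function (WF) $\vphi>0$, the
multiplicative weighted entropy is $H_n(\vphi)=-\bbE[\vphi(X_0)\cdots\vphi(X_{n-1})\log f_n]$. Its exponential
order $\rB_0(\vphi)=\limsup\frac1n\log|H_n(\vphi)|$ is the {\it primary rate} of Suhov and Stuhl. We ask whether
the process can be read off from the map $\vphi\mapsto\rB_0(\vphi)$, although the weights ignore the order of the
digits. We treat real zero-mean stationary Gaussian processes with a finite Shannon entropy rate. In this class the
primary rates determine the density $s$ of the absolutely continuous part of the spectral measure, up to the
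identifications $s(\theta)\sim s(m\theta)$, $m=1,2,\ldots$. No continuity or boundedness of $s$ and no decay of
correlations is assumed. Two regular (purely non-deterministic) processes have the same primary rates, on all WFs
free of exponential cancellation in $H_n$, if and only if both arise by {\it interleaving} independent copies of
one process. The next-order asymptotics for a single Gaussian WF removes this ambiguity. The singular part of the
spectrum cannot in general be recovered, even under ergodicity. For regular processes with bounded spectral
densities, a large deviation rate function of the one-digit empirical distribution also determines the process up
to interleaving.
\end{abstract}

\section{Introduction}

The aim of this paper is to find out how much weighted entropy rates say about the process that produces them.
The standard entropy (SE) rate is a single number, shared by many different processes. The weighted entropy (WE)
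rates introduced by Suhov and Stuhl \cite{SS} (see also \cite{KSS}) depend on a weight function (WF), and so may
carry far more information. Refs \cite{SS,KSS} calculate the rates of a given process. Here we go in the opposite
direction.

Let $\BX=(X_j,\,j\in\bbZ)$ be a real random process, and let $f_n$ be the probability density function (PDF) of the
string $\BX_0^{n-1}=(X_0,\ldots,X_{n-1})$. A one-digit WF $\vphi>0$ generates the multiplicative WF
$\phi_n(\bx)=\prod_{0\le j<n}\vphi(x_j)$. The corresponding WE and partition function are
\begin{equation}\label{eq:H}
H_n(\vphi)=-\bbE\big[\phi_n(\BX_0^{n-1})\log f_n(\BX_0^{n-1})\big],\qquad
\Xi_n(\vphi)=\bbE\,\phi_n(\BX_0^{n-1}),
\end{equation}
with natural logarithms. The {\it primary rate} and the {\it pressure} are
\begin{equation}\label{eq:B0}
\rB_0(\vphi)=\limsup_{n\to\infty}\frac1n\log|H_n(\vphi)|,\qquad
\rP(\vphi)=\limsup_{n\to\infty}\frac1n\log\Xi_n(\vphi).
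\end{equation}
We take the modulus because a differential WE can be negative, and upper limits so that convergence need not be
assumed. The {\it secondary rate} is
\begin{equation}\label{eq:B1}
\rB_1(\vphi)=\lim_{n\to\infty}\frac{H_n(\vphi)}{n\,e^{(n-1)\rB_0(\vphi)}},
\end{equation}
when this limit exists.

Our question is: {\it which processes have the same functional $\vphi\mapsto\rB_0(\vphi)$?} The WF $\phi_n$ is
symmetric in the digits, and \eqref{eq:B0} discards all sub-exponential factors. One might therefore expect most
of the time structure to be lost. We show that for regular zero-mean Gaussian processes (GPs) the only loss is an
integer dilation of the time axis. This dilation is detected at the scale of the secondary rate.

The closest results known to us concern finite alphabets. Pollicott and Weiss \cite{PW} study to what extent the
free energy, as a function of the temperature, determines a one-dimensional lattice potential. Pemmasani
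\cite[Proposition 1.1]{Pe} shows that the Donsker--Varadhan functional of a finite irreducible continuous-time
Markov chain, which is the Legendre transform of the pressure, determines exactly the principal minors of the
generator. Earlier work on reversible chains and diffusions is reviewed in \cite{Pe}. The argument there relies on
the pressure being an eigenvalue, and no such description is at hand for a general GP. For GPs the direct problem
of large deviations was solved by Donsker and Varadhan \cite{DV} for continuous spectral densities with an
integrable logarithm. Meerson \cite{Me} finds the covariance from an optimal large deviation {\it path}, an object
which retains the time order. We are not aware of an earlier result recovering the covariance from one-digit rates.

The proof has two parts. First we obtain an asymptotic expansion of the pressure near a Gaussian WF. Cluster
expansions for near-Gaussian systems (cf.\ \cite{APS}) use decay of the covariance. Here the covariance need not be
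summable, and even the limiting variance of $n^{-1/2}\sum_jX_j$ may fail to exist. We get round this by minimising
over a linear term in $\log\vphi$. Second, we extract from the coefficients the number of copies of each finite
pattern in the graph on $\bbZ$ whose edges are labelled by an auxiliary covariance, and rebuild the graph from these
numbers. The sources of the individual devices are indicated where they are used.

In Section 2 we discuss simple WFs and describe the results. Sections 3 and 4 contain the two parts of the
argument. In Section 5 we deduce the theorems on WE rates and give examples showing the role of the assumptions.

\section{Admissible WFs and interleaved processes}

From now on a GP is real, stationary and has zero mean. Functions of $\theta$ are defined on the circle
$\bbT=\bbR/2\pi\bbZ$, and $\av u=\frac1{2\pi}\int_\bbT u(\theta)\rd\theta$. We write
$$C(j)=\bbE X_0X_j=\int_\bbT e^{\ri j\theta}\mu(\rd\theta),\qquad
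\mu(\rd\theta)=s(\theta)\frac{\rd\theta}{2\pi}+\mu_{\rm sing}(\rd\theta),$$
where $\mu_{\rm sing}$ is singular, and call $s$ the spectral density. Let $\tC_n$ be the covariance matrix of
$\BX_0^{n-1}$. For every $\mu$ and $\tau>0$,
\begin{equation}\label{eq:Sz}
\frac1n\log\det(\tI+\tau\tC_n)\to\av{\log(1+\tau s)},\qquad
\frac1n\tr(\tI+\tau\tC_n)^{-1}\to\Big\langle\frac1{1+\tau s}\Big\rangle .
\end{equation}
The first relation is the Szeg\H{o}--Kolmogorov theorem \cite{GS}. The second follows by differentiating the first,
whose terms are concave in $\tau$. By the same theorem, $\frac1n\log\det\tC_n$ decreases to $\av{\log s}$.
Thus the SE rate is $h=\frac12\log(2\pi e)+\frac12\av{\log s}$. Whenever we speak of the WE of a GP we assume that
$h$ is finite; then $s>0$ a.e. A GP is {\it regular} if $h$ is finite and $\mu_{\rm sing}=0$.

We begin with two families of WFs which reveal little. Put $\Theta_n(\bx)=\bx^\rT\tC_n^{-1}\bx$, so that
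$-2\log f_n=\log\det(2\pi\tC_n)+\Theta_n$.
\begin{description}
\item[{\rm(a)}] Take an additive WF $\sum_j\vphi(x_j)$ with $\bbE\vphi(X_0)^2<\infty$. The variable
$\Theta_n-X_j^2/C(0)$ is independent of $X_j$ and has mean $n-1$. Hence, with $H(f_n)$ standing for the SE, the WE
equals
$$nH(f_n)\,\bbE\vphi(X_0)+\frac n2\,\bbE\Big[\vphi(X_0)\Big(\frac{X_0^2}{C(0)}-1\Big)\Big].$$
So the additive rates of \cite{SS}, namely $\rA_0$ and (for centred $\vphi$) $\rA_1$, depend only on $h$ and $C(0)$.
\item[{\rm(b)}] Take the multiplicative WF generated by $\vphi_\tau(x)=e^{-\tau x^2/2}$, $\tau>0$. Then
$\Xi_n(\vphi_\tau)=\det(\tI+\tau\tC_n)^{-1/2}$, and \eqref{eq:Sz} gives
\begin{equation}\label{eq:Jtau}
\frac{\log\Xi_n(\vphi_\tau)}n\to-\frac{\av{\log(1+\tau s)}}2,\quad
\frac{H_n(\vphi_\tau)}{n\,\Xi_n(\vphi_\tau)}\to J(\tau):=h-\frac12+\frac12\Big\langle\frac1{1+\tau s}\Big\rangle .
\end{equation}
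Both limits are unchanged by any rearrangement of $s$. The function $J$ is strictly decreasing, so it has at most
one zero.
\end{description}

Now let $\cW$ be the class of continuous WFs with $e^{-c(1+x^2)}\le\vphi(x)\le c$ for some $c$. Here and below $c$
denotes positive constants independent of $n$. Let $\bbP_\vphi$ be the law with PDF $\phi_nf_n/\Xi_n(\vphi)$ and
$\bbE_\vphi$ its expectation. Then
\begin{equation}\label{eq:Jn}
J_n(\vphi):=\frac{H_n(\vphi)}{\Xi_n(\vphi)}=\frac12\log\det(2\pi\tC_n)+\frac12\,\bbE_\vphi\Theta_n .
\end{equation}
The two terms can cancel: for an IID process of small variance there are WFs with $H_n(\vphi)\equiv0$.
We call $\vphi\in\cW$ {\it admissible} for $\BX$ if $\frac1n\log|J_n(\vphi)|\to0$. For such WFs,
$\rB_0(\vphi)=\rP(\vphi)$.

We will use the entropy inequality, in which $D$ is the relative entropy:
\begin{equation}\label{eq:ent}
\bbE_\nu F\le D(\nu\|\lambda)+\log\bbE_\lambda e^F .
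\end{equation}
We also need the Bakry--\'Emery criterion \cite{BGL}. If a law $\lambda$ on $\bbR^n$ has a smooth PDF $e^{-\Psi}$
with ${\rm Hess}\,\Psi\ge a\tI$, $a>0$, then
\begin{equation}\label{eq:BE}
{\rm Var}_\lambda F\le\frac1a\,\bbE_\lambda|\nabla F|^2,\qquad
D(\nu\|\lambda)\le\frac1{2a}\,\bbE_\nu\Big|\nabla\log\frac{\rd\nu}{\rd\lambda}\Big|^2 .
\end{equation}

\begin{lemma}\label{L:adm}
If $h>1/2$, then every $\vphi\in\cW$ is admissible and has $H_n(\vphi)>0$.
\end{lemma}

\begin{proof}
Eqn \eqref{eq:Jn} gives $J_n\ge n(h-\frac12)$. By Jensen's inequality, the relative entropy of $\bbP_\vphi$ with
respect to the law of $\BX_0^{n-1}$ is at most $n[\log\sup\vphi-\bbE\log\vphi(X_0)]$. As
$\bbE e^{\Theta_n/4}=2^{n/2}$, inequality \eqref{eq:ent} yields $J_n\le cn$.
\end{proof}

The $m$-fold {\it interleaving} $\BX^{[m]}$ of $\BX$ is obtained by placing $m$ independent copies of $\BX$ on the
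residue classes modulo $m$. If $\BX$ is regular, then $\BX^{[m]}$ is the regular GP with spectral density
$s(m\theta)$. For $n=mk+l$ with $0\le l<m$, its partition function is $\Xi_{k+1}^{\,l}\Xi_k^{\,m-l}$. Therefore
\begin{equation}\label{eq:inter}
\BX\hbox{ and }\BX^{[m]}\hbox{ have the same pressure }\rP(\vphi)\hbox{ for all }\vphi\in\cW .
\end{equation}

Let $\BX$ and $\wt\BX$ be two GPs with finite SE rates; a tilde marks all objects related to the second one. We say
that they {\it have the same primary rates} if $\rB_0(\vphi)=\wt\rB_0(\vphi)$ for every $\vphi$ admissible for both.
Our results are as follows.
\medskip

(A) If $\BX$ and $\wt\BX$ have the same primary rates, then $s(\theta)=s_*(m\theta)$ and
$\wt s(\theta)=s_*(\wt m\theta)$ for some $s_*$, $m$ and $\wt m$. For regular GPs the converse also holds
(Theorem \ref{T:primary}).
\medskip

(B) If both GPs are regular, have the same primary rates and satisfy
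$\wt H_n(\vphi_\tau)/H_n(\vphi_\tau)\to1$ for one $\tau$ with $J(\tau)\ne0$, then they have the same law
(Theorem \ref{T:secondary}).
\medskip

(C) For regular GPs with bounded spectral densities, the conclusion of (A) follows from equality of the pressures
on WFs with bounded $\log\vphi$. Hence it follows if the empirical distributions satisfy large deviation principles
with the same good rate function (Theorem \ref{T:LD}).

\section{An expansion of the pressure}

In Sections 3 and 4 we work with a sequence of inverse covariance matrices. Let $\tT_n(u)$ be the $n\times n$
Toeplitz matrix formed by the Fourier coefficients of $u$, and $\|\cdot\|_\HS$ the Hilbert--Schmidt norm.
Let $q$ be an even measurable function with $1\le q\le\Lambda<\infty$. A sequence of real symmetric $n\times n$
matrices $\tQ_n$ is said to {\it have symbol} $q$ if
\begin{equation}\label{eq:symb}
\tQ_n\ge\tI,\qquad\|\tQ_n-\tT_n(q)\|_\HS^2=o(n).
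\end{equation}
Denote by $\cT$ the complex linear span of the functions ${\rm e}_a(y)=e^{\ri ay}$, $a\in\bbR$. For a real-valued
$V\in\cT$ and $\eps,b\in\bbR$ put $\gamma_n=\rN(0,\tQ_n^{-1})$ and
\begin{equation}\label{eq:Z}
\cZ_n(\eps,b)=\int e^{\sum_j[\eps V(y_j)+by_j]}\gamma_n(\rd\by),\qquad
\cP_V(\eps,b)=\limsup_{n\to\infty}\frac1n\log\cZ_n(\eps,b).
\end{equation}

Set $g=1/q$ and let $r(j)$, $j\in\bbZ$, be its Fourier coefficients. The sequence $r$ is even and lies in $\ell_2$,
but need not lie in $\ell_1$. Let $g_n$ be the Fej\'er mean of $g$ of degree $\lceil n/3\rceil-1$. Then
$1/\Lambda\le g_n\le1$ and $g_n\to g$ in ${\rm L}_2$. Write $\bbT_n=\{2\pi l/n:0\le l<n\}$. For every continuous $w$,
\begin{equation}\label{eq:grid}
\frac1n\sum_{\theta\in\bbT_n}|g_n(\theta)-w(\theta)|^2\to\av{|g-w|^2}.
\end{equation}
Indeed, for a trigonometric polynomial $w$ and large $n$ the left side equals $\av{|g_n-w|^2}$. The general case
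follows by uniform approximation.

\subsection{Sums over graphs}

Identify $\bbZ_n=\bbZ/n\bbZ$ with $\bbZ\cap(-n/2,n/2]$. For $u:\bbZ_n\to\bbC$ set
$\wh u(\theta)=\sum_ju(j)e^{-\ri j\theta}$, $\theta\in\bbT_n$. By a {\it kernel} we mean an even real function $\rho$
on $\bbZ_n$ with $0\le\wh\rho\le1$. A kernel satisfies $\sum_j\rho(j)^2\le1$. Our main example is the kernel $r_n$
given by
\begin{equation}\label{eq:rn}
\wh r_n(0)=0,\qquad\wh r_n(\theta)=g_n(\theta)\quad\hbox{for }\theta\in\bbT_n\setminus\{0\}.
\end{equation}
The value $r_n(j)$ is the $j$th Fourier coefficient of $g_n$ minus $g_n(0)/n$. So, extended by zero,
$r_n\to r$ in $\ell_2(\bbZ)$.

Let $G$ be a connected graph on the vertices $1,\ldots,k$, without loops but possibly with multiple edges. We
identify a graph with its edge set. Attach to each edge $e$ a complex function $F_e\in C^2[-1,1]$ with $F_e(0)=0$,
and put
$$\Sigma(G,F;\rho)=\frac1n\sum_{x\in\bbZ_n^k}\;\prod_{e=uv\in G}F_e\big(\rho(x_u-x_v)\big).$$

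\begin{lemma}\label{L:graph}
{\rm(i)} For every $n$ and every kernel $\rho$,
$$|\Sigma(G,F;\rho)|\le\prod_{e\in G}\big(|F_e'(0)|+\|F_e''\|_\infty\big).$$
{\rm(ii)} The sequence $\Sigma(G,F;r_n)$ converges as $n\to\infty$.
\end{lemma}

\begin{proof}
We pass to a sum over flows, a familiar step for Toeplitz-type sums; cf.\ \cite{AB}. Orient the edges. A flow is an
element $(\theta_e)\in\bbT_n^G$ whose signed sum at each vertex vanishes. The flows form a group of order
$n^{|G|-k+1}$. By Fourier inversion, for any functions $u_e$ on $\bbZ_n$,
\begin{equation}\label{eq:flow}
\frac1n\sum_x\prod_{e=uv}u_e(x_u-x_v)=\hbox{the average of }\prod_e\wh u_e(\theta_e)\hbox{ over all flows}.
\end{equation}
Take $u_e=F_e\circ\rho$. Since $|F_e(y)-F_e'(0)y|\le\|F_e''\|_\infty y^2$, we have
$|\wh u_e|\le|F_e'(0)|+\|F_e''\|_\infty$. This proves (i).

In (ii) we may assume, by multilinearity, that each edge is either linear ($F_e(y)=y$) or flat ($F_e'(0)=0$). Every
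flow vanishes on a bridge of $G$. Hence, if some linear edge is a bridge, the sum is zero by \eqref{eq:rn}.
Otherwise each linear edge lies on a cycle, and for such an edge $\theta_e$ is uniformly distributed on $\bbT_n$
when the flow is chosen uniformly. For a flat edge,
$|F_e(y)-F_e(z)|\le\|F_e''\|_\infty(|y|+|z|)|y-z|$, so $F_e\circ r_n\to F_e\circ r$ in $\ell_1$.

Fix $\delta>0$. On each linear edge replace $\wh r_n$ by a fixed Fej\'er mean of $g$ which is $\delta$-close to $g$ in
${\rm L}_2$. On each flat edge replace $F_e\circ r_n$ by a fixed finite truncation of $F_e\circ r$ which is
$\delta$-close to $F_e\circ r$ in $\ell_1$. All Fourier transforms involved are bounded uniformly in $n$ and
$\delta$. Making the replacements one at a time and using \eqref{eq:grid}, we change \eqref{eq:flow} by at most
$c\delta$ for large $n$. The new functions $u_e$ have fixed finite supports and $G$ is connected, so the new sum is
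independent of $n$ for large $n$. Thus $\Sigma(G,F;r_n)$ is a Cauchy sequence.
\end{proof}

Let $(Y_j,\,j\in\bbZ_n)$ be a zero-mean Gaussian vector with covariance $r_n(i-j)$, and write $S(V)=\sum_jV(Y_j)$.
We have
$$\bbE\prod_{u=1}^ke^{\ri a_uY_{x_u}}=e^{-r_n(0)|a|^2/2}\prod_{u<v}\big[1+F^a_{uv}\big(r_n(x_u-x_v)\big)\big],\qquad
F^a_{uv}(y)=e^{-a_ua_vy}-1 .$$
Expanding the product gives a sum over simple graphs, and the joint cumulant is the part of this sum taken over
connected graphs (the Mayer expansion). By Lemma \ref{L:graph}(ii), the limits of joint cumulants
$$\kappa_k(V_1,\ldots,V_k)=\lim_{n\to\infty}\frac1n\,{\rm cum}\big(S(V_1),\ldots,S(V_k)\big)$$
exist and define symmetric multilinear forms on $\cT$. Moreover,
\begin{equation}\label{eq:Mayer}
\kappa_k({\rm e}_{a_1},\ldots,{\rm e}_{a_k})=e^{-r(0)|a|^2/2}\lim_{n\to\infty}\sum_G\Sigma(G,F^a;r_n),
\end{equation}
where $G$ runs over the connected simple graphs on $1,\ldots,k$.

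\subsection{The cyclic case}

Fix a real $V\in\cT$ and put $\eps_0=1/(2+2\|V''\|_\infty)$. Given a kernel $\rho$, let $(Y_j)$ now have the covariance
matrix $\tK=(\rho(i-j))$; note that $0\le\tK\le\tI$. For a real $W\in\cT$ set
$$M_W(\eps)=\frac1n\,\frac{\bbE\big[S(W)e^{\eps S(V)}\big]}{\bbE\,e^{\eps S(V)}} .$$

\begin{lemma}\label{L:Taylor}
For $N\ge1$ and $|\eps|\le\eps_0$, the function $M_W(\eps)$ differs from its Taylor polynomial of degree $N$ at zero
by at most $c|\eps|^{N+1}$. The constant $c$ depends on $V$, $W$ and $N$, but not on $n$ or $\rho$.
\end{lemma}

\begin{proof}
We use the tree expansion of the Langevin equation, due to Parisi and Wu \cite{PaWu}. See \cite{SZZ} for another use
of this equation to prove that a perturbation series is asymptotic.

Put $\Psi(\zeta)=\frac12|\zeta|^2-\eps\sum_jV((\tK^{1/2}\zeta)_j)$. Let $\zeta(t)$, $t\in\bbR$, be the stationary
solution of $\rd\zeta=-\nabla\Psi(\zeta)\rd t+\sqrt2\,\rd B$ with marginal PDF proportional to $e^{-\Psi}$, where $B$
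is a Brownian motion in $\bbR^n$. Let $U=\tK^{1/2}\zeta$. Then $M_W(\eps)=\frac1n\sum_j\bbE W(U(0,j))$. Variation of
constants gives
\begin{equation}\label{eq:Lang}
U=Y+\eps\,\cK V'(U),\qquad(\cK u)(t)=\int_{-\infty}^te^{-(t-t')}\tK u(t')\rd t' .
\end{equation}
Here $V'$ acts componentwise, and $Y(t,j)$ is a zero-mean Gaussian field with covariance $e^{-|t-t'|}\rho(j-j')$.
For random fields set $\|u\|_p^p=\sup_t\frac1n\sum_j\bbE|u(t,j)|^p$. Then $\|\cK u\|_2\le\|u\|_2$.

The formal solution $Y+\sum_{k\ge1}\eps^kU_k$ of \eqref{eq:Lang} is defined by $U_{k+1}=\cK[V']_k$, where for any
$W\in\cT$
$$[W]_0=W(Y),\qquad[W]_k=\sum_{l=1}^k\frac{W^{(l)}(Y)}{l!}
\sum_{\substack{k_1+\cdots+k_l=k\\k_i\ge1}}U_{k_1}\cdots U_{k_l}.$$
We claim that
\begin{equation}\label{eq:mom}
\|U_k\|_p\le c(V,k,p)\qquad\hbox{for }k\ge1\hbox{ and even }p .
\end{equation}
Consider a finite tree with root $o$, in which $\bar v$ denotes the parent of $v$, and real numbers $a_v$, $v\ne o$.
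With $(t_o,x_o)=(t,j)$, they define the field
\begin{equation}\label{eq:tree}
\int\sum_{(x_v)_{v\ne o}}\;\prod_{v\ne o}
\Big[\One(t_v<t_{\bar v})\,e^{-(t_{\bar v}-t_v)}\rho(x_{\bar v}-x_v)\,e^{\ri a_vY(t_v,x_v)}\,\rd t_v\Big].
\end{equation}
The class of such fields is closed under products (glue the roots) and under $u\mapsto\cK(e^{\ri aY}u)$ (add a new
root). Hence $U_k^p$ is a finite linear combination of fields \eqref{eq:tree}, with trees, frequencies and
coefficients depending only on $V$, $k$ and $p$. The time factors in \eqref{eq:tree} form a PDF. For fixed times,
$$\bbE\prod_{v\ne o}e^{\ri a_vY(t_v,x_v)}=e^{-\rho(0)|a|^2/2}\prod_{\{u,v\}}\big[1+F_{uv}\big(\rho(x_u-x_v)\big)\big],$$
where the product is over pairs of distinct non-root vertices and $F_{uv}(y)=\exp(-a_ua_ve^{-|t_u-t_v|}y)-1$.
Expand this product, sum over $(x_v)$ and average over $j$. We obtain a bounded number of sums $\Sigma(G,F;\rho)$.
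Each $G$ contains the tree and so is connected, and the $C^2$-norms of the edge functions are bounded uniformly in
the times. Lemma \ref{L:graph}(i) now gives \eqref{eq:mom}.

Put $U^*=Y+\sum_{k=1}^N\eps^kU_k$. All derivatives of $W$ are bounded. So, for $|\eps|\le1$, the $(N+1)$th derivative
of $W(U^*)$ in $\eps$ is bounded by a fixed polynomial in $|U_1|,\ldots,|U_N|$. Taylor's formula and \eqref{eq:mom}
give
\begin{equation}\label{eq:TW}
\Big\|W(U^*)-\sum_{k=0}^N\eps^k[W]_k\Big\|_2\le c|\eps|^{N+1}.
\end{equation}
Taking $V'$ in place of $W$, we get $\|U^*-Y-\eps\cK V'(U^*)\|_2\le c|\eps|^{N+1}$. Subtracting \eqref{eq:Lang} yields
$\|U-U^*\|_2\le\frac12\|U-U^*\|_2+c|\eps|^{N+1}$, where the norm is finite. Consequently \eqref{eq:TW} holds with $U$
in place of $U^*$. The laws of the fields $[W]_k$ do not depend on $\eps$. Thus $M_W(\eps)$ is within
$c|\eps|^{N+1}$ of a polynomial of degree at most $N$. As $M_W$ is smooth, this is its Taylor polynomial.
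\end{proof}

Now take $\rho=r_n$ and define
$$p_n(\eps)=\frac1n\log\bbE\,e^{\eps S(V)},\qquad b_n(\eps)=-\eps M_{V'}(\eps).$$
We have $p_n'=M_V$, and the $k$th derivative of $M_W$ at zero tends to $\kappa_{k+1}(W,V,\ldots,V)$. By Lemma
\ref{L:Taylor}, for each $N$ there is a polynomial $b^*$ with $b^*(0)=0$ such that, for $|\eps|\le\eps_0$,
\begin{equation}\label{eq:pb}
\limsup_{n\to\infty}\bigg(\Big|p_n(\eps)-\sum_{k=1}^N\frac{\eps^k}{k!}\kappa_k(V,\ldots,V)\Big|
+|b_n(\eps)-b^*(\eps)|\bigg)\le c|\eps|^{N+1}.
\end{equation}

\subsection{The general case}

The next theorem says that minimising over $b$ has the same effect as deleting the zero frequency in \eqref{eq:rn}.
It is a form of the rule from Mathematical Physics that a Legendre transform retains only the graphs without
bridges; cf.\ \cite{JL}.

\begin{theorem}\label{T:exp}
Let $(\tQ_n)$ have symbol $q$. For every real $V\in\cT$, $b_0>0$ and $N\ge1$,
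$$\inf_{|b|\le b_0}\cP_V(\eps,b)=\sum_{k=1}^N\frac{\eps^k}{k!}\,\kappa_k(V,\ldots,V)+O(|\eps|^{N+1}),\qquad\eps\to0 .$$
\end{theorem}

\begin{proof}
Let $\tQ_n^\circ\ge\tI$ be the circulant matrix with eigenvalues $1/g_n(\theta)$, $\theta\in\bbT_n$, and put
$\Delta=\tQ_n-\tQ_n^\circ$. We first check that
\begin{equation}\label{eq:Delta}
\|\Delta\|_\HS^2=o(n).
\end{equation}
Let $w$ be a Fej\'er mean of $q$. Then $\|\tT_n(q)-\tT_n(w)\|_\HS^2\le n\av{(q-w)^2}$, and $\tT_n(w)$ is at a bounded
distance from the circulant with eigenvalues $w(\theta)$. By \eqref{eq:grid}, the squared distance from this circulant
to $\tQ_n^\circ$ is
$$\sum_{\theta\in\bbT_n}\Big(w-\frac1{g_n}\Big)^2\le\Lambda^4\sum_{\theta\in\bbT_n}\Big(g_n-\frac1w\Big)^2
\le n\Lambda^4\av{(q-w)^2}+o(n).$$
Since $\av{(q-w)^2}$ can be made arbitrarily small, \eqref{eq:Delta} follows from \eqref{eq:symb}.

Write $\bar y=\frac1n\sum_jy_j$. Under $\gamma_n^\circ=\rN(0,(\tQ_n^\circ)^{-1})$, the vector $(y_j-\bar y)$ has
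covariance $r_n(i-j)$ and is independent of $\bar y\sim\rN(0,g_n(0)/n)$. Fix $b$ and $|\eps|\le\eps_0$, and consider
the probability measures
\begin{equation}\label{eq:lamnu}
\lambda=\frac{e^{\sum_j[\eps V(y_j)+by_j]}}{\cZ_n(\eps,b)}\,\gamma_n,\qquad
\nu=e^{\eps\sum_jV(y_j-\bar y)-np_n(\eps)}\,\gamma_n^\circ .
\end{equation}
Both satisfy the hypothesis of \eqref{eq:BE} with $a=1/2$. Under $\nu$ the law of $\bar y$ is still
$\rN(0,g_n(0)/n)$. Since $\nu$ is invariant under cyclic shifts, it has zero mean. Then \eqref{eq:BE} gives
$\bbE_\nu\by\by^\rT\le2\tI$. Now
\begin{align*}
\log\frac{\rd\nu}{\rd\lambda}={}&\log\cZ_n-np_n+\frac12\log\frac{\det\tQ_n^\circ}{\det\tQ_n}+\frac12\by^\rT\Delta\by\\
&+\eps\sum_j\big[V(y_j-\bar y)-V(y_j)\big]-nb\bar y .
\end{align*}
The trace norm of $\Delta$ is at most $\sqrt n\|\Delta\|_\HS=o(n)$. It bounds the modulus of the logarithm of the
ratio of determinants, as both matrices are $\ge\tI$. It also bounds $\frac12|\bbE_\nu\by^\rT\Delta\by|$. The second
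line has $\nu$-expectation $O(\sqrt n)$. Hence
\begin{equation}\label{eq:D1}
D(\nu\|\lambda)=\log\cZ_n(\eps,b)-np_n(\eps)+o(n).
\end{equation}

Next,
$$\frac{\partial}{\partial y_j}\log\frac{\rd\nu}{\rd\lambda}=(\Delta\by)_j+\eps\big[V'(y_j-\bar y)-V'(y_j)\big]
-\Big[b+\frac\eps n\sum_iV'(y_i-\bar y)\Big].$$
Square each of the three terms, sum over $j$ and take the $\nu$-expectation. The first gives at most
$2\|\Delta\|_\HS^2$, and the second at most $n\bbE_\nu\bar y^2\le1$. The last bracket has mean $b-b_n(\eps)$ and, by
\eqref{eq:BE}, variance at most $1/n$. The second inequality in \eqref{eq:BE} therefore yields
\begin{equation}\label{eq:D2}
0\le D(\nu\|\lambda)\le3n\big(b-b_n(\eps)\big)^2+o(n).
\end{equation}
Combine \eqref{eq:D1}, \eqref{eq:D2} and \eqref{eq:pb}. The left inequality in \eqref{eq:D2} gives the required lower
bound on $\cP_V(\eps,b)$ for all $b$, with a constant independent of $b$. The right inequality gives the upper bound at
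$b=b^*(\eps)$, and $|b^*(\eps)|\le b_0$ for small $\eps$.
\end{proof}

\section{From the pressure to the symbol}

We now compare two sequences $(\tQ_n)$ and $(\wt\tQ_n)$, with symbols $q$ and $\wt q$.

\subsection{Counting patterns}

A {\it pattern} is a connected simple graph $G$ on $1,\ldots,k$, $k\ge2$, with non-zero real labels $\ell_e$ on its
edges. A {\it realisation} of the pattern under $r$ is a point $x\in\bbZ^k$ such that $x_1=0$ and
$r(x_u-x_v)=\ell_{uv}$ for all $uv\in G$. It is {\it injective} if the $x_u$ are distinct. Since $r(j)\to0$, each
pattern has finitely many realisations.

\begin{lemma}\label{L:count}
Suppose that $\kappa_k=\wt\kappa_k$ for all $k$. Then $r(0)=\wt r(0)$, and every pattern has the same number of
injective realisations under $r$ as under $\wt r$.
\end{lemma}

\begin{proof}
Eqn \eqref{eq:Mayer} with $k=1$ gives $r(0)=\wt r(0)$. Fix $k\ge2$ and let $E$ be the set of all pairs of vertices.
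Let $\cR$ consist of $0$ and all values of $r$ and $\wt r$. This set is countable and compact, and its non-zero
points are isolated.

Eqn \eqref{eq:Mayer} has only $k$ free parameters, whereas there are $|E|$ labels to be found. We use a generic
projection, as in the identification of finite Gaussian mixtures \cite{YS}. Choose $a\in\bbR^k$ such that the linear
form $L(R)=\sum_{uv\in E}a_ua_vR_{uv}$ is injective on $\cR^E$. This is possible because we need only avoid the zero
sets of countably many non-zero polynomials in $a$.

For $A\subseteq E$ and $x\in\bbZ_n^k$, let $R_n^A(x)\in\bbR^E$ have coordinates $r_n(x_u-x_v)\One(uv\in A)$. For a
function $\Phi$ on $\bbR^E$ define
$$\cD_n(\Phi)=\frac1n\sum_{x\in\bbZ_n^k}\;\sum_G\;\sum_{A\subseteq G}(-1)^{|G\setminus A|}\,\Phi\big(R_n^A(x)\big),$$
with $G$ running over connected simple graphs on $1,\ldots,k$. If $\Phi(R)=\prod_{e\in E}\Phi_e(R_e)$ with smooth
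$\Phi_e$, then
\begin{equation}\label{eq:prod}
\cD_n(\Phi)=\sum_G\Sigma\big(G,(\Phi_e-\Phi_e(0));r_n\big)\prod_{e\notin G}\Phi_e(0).
\end{equation}
Apply this to $d_n(z)=\cD_n(e^{zL})$, $z\in\bbC$. By Lemma \ref{L:graph}, these entire functions are locally
uniformly bounded and converge pointwise, so their limit $d$ is entire. Also,
$|d_n(\ri\xi)|\le c(1+|\xi|)^{2|E|}$ for real $\xi$. Eqn \eqref{eq:Mayer}, with $a$ replaced by its real multiples,
shows that $d=\wt d$ on the negative half-line. Hence $d=\wt d$ everywhere. By Fourier inversion and dominated
convergence,
\begin{equation}\label{eq:chi}
\cD_n(\chi\circ L)-\wt\cD_n(\chi\circ L)\to0\qquad\hbox{for every }\chi\in C_c^\infty(\bbR).
\end{equation}

Now take a pattern $(G_0,\ell)$. We may assume that its labels lie in $\cR$, for otherwise it has no realisations
under either sequence. The set $\Omega=\{R\in\cR^E:R_e=\ell_e\hbox{ for }e\in G_0\}$ is open and closed in $\cR^E$.
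So $L(\Omega)$ and $L(\cR^E\setminus\Omega)$ are disjoint compact sets. Choose $\chi$ equal to $1$ near the first and
to $0$ near the second. For $e\in G_0$ choose a smooth $\chi_e$ equal to $1$ near $\ell_e$ and to $0$ near
$\cR\setminus\{\ell_e\}$. Then $\chi(L(R))=\prod_{e\in G_0}\chi_e(R_e)$ in a neighbourhood of $\cR^E$.

As $r_n\to r$ uniformly, for large $n$ all points $R_n^A(x)$ lie in this neighbourhood, and
$\chi_e(r_n(j))=\One(r(j)=\ell_e)$ for all $j\in\bbZ_n$. Thus \eqref{eq:prod} applies, with $\Phi_e=\chi_e$ on $G_0$
and $\Phi_e=1$ elsewhere. Only the term $G=G_0$ survives. For large $n$ it equals the number of realisations of
$(G_0,\ell)$ under $r$. The same holds for $\wt r$, and by \eqref{eq:chi} the two numbers agree.

Finally, $r(0)-r(j)=\av{g\cdot(1-\cos j\theta)}>0$ for $j\ne0$. So the indicator of injectivity is
$\prod_{uv\in E}\big[1-\One(r(x_u-x_v)=r(0))\big]$. Expanding this product writes the number of injective realisations
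as a linear combination of numbers of realisations of patterns; terms assigning two different labels to one edge
vanish. The combination is the same for $r$ and $\wt r$.
\end{proof}

\subsection{A rigidity statement}

\begin{theorem}\label{T:rig}
Let $(\tQ_n)$ and $(\wt\tQ_n)$ have symbols $q$ and $\wt q$. Suppose that for every real $V\in\cT$ the functions
$\cP_V$ and $\wt\cP_V$ agree in some neighbourhood of $(0,0)$. Then there exist an even function $q_*$ and positive
integers $m$, $\wt m$ such that $q(\theta)=q_*(m\theta)$ and $\wt q(\theta)=q_*(\wt m\theta)$ a.e.
\end{theorem}

\begin{proof}
By Theorem \ref{T:exp}, $\kappa_k(V,\ldots,V)=\wt\kappa_k(V,\ldots,V)$ for all real $V\in\cT$. Real functions span
$\cT$, so polarisation gives $\kappa_k=\wt\kappa_k$, and Lemma \ref{L:count} applies. Patterns with a single edge show
that $r$ and $\wt r$ take each non-zero value equally often on $\bbZ\setminus\{0\}$. If $r$ vanishes there, then
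$r=\wt r$ and we are done.

Otherwise let $m$ and $\wt m$ be the greatest common divisors of the supports of $r$ and $\wt r$. Put $\rho(j)=r(mj)$
and $\wt\rho(j)=\wt r(\wt mj)$, $j\in\bbZ$. Every realisation under $r$ lies in $(m\bbZ)^k$, and similarly for $\wt r$.
Hence the conclusion of Lemma \ref{L:count} holds for $\rho$ and $\wt\rho$. We shall prove that $\rho=\wt\rho$. The
theorem then follows, with $1/q_*$ the function whose Fourier coefficients are $\rho(j)$.

Take $\eta>0$ so small that each of the finite symmetric sets
$$S=\{j\ne0:|\rho(j)|\ge\eta\},\qquad\wt S=\{j\ne0:|\wt\rho(j)|\ge\eta\}$$
generates $\bbZ$. They have the same cardinality. Consider the graph on $\bbZ$ in which $x$ and $x+j$, $j\in S$, are
joined by an edge with label $\rho(j)$. Each ball about $0$ in this graph, with $0$ as its first vertex, is a pattern
having an injective realisation under $\rho$. So it has one under $\wt\rho$. In these realisations a given vertex has
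only finitely many possible images, whatever the radius, because increments along edges belong to $\wt S$. A diagonal
argument yields an injective map $\sigma:\bbZ\to\bbZ$ with $\sigma(0)=0$ and
\begin{equation}\label{eq:sigma}
\wt\rho\big(\sigma(x+j)-\sigma(x)\big)=\rho(j),\qquad x\in\bbZ,\ j\in S .
\end{equation}

For each $x$, the map $j\mapsto\sigma(x+j)-\sigma(x)$ is an injection of $S$ into $\wt S$, hence a bijection. As
$\wt S$ is symmetric, $\sum_{j\in S}[\sigma(x+j)-\sigma(x)]=0$. That is, $\sigma$ is harmonic on our connected graph.
So is the function $x\mapsto\sigma(x+1)-\sigma(x)$. The latter is integer-valued, and it is bounded since $1$ is a sum
of elements of $S$. It attains its maximum and is therefore constant. Thus $\sigma(x)=px$ and $\wt S=pS$ for an integer
$p$. Since $\wt S$ generates $\bbZ$, we have $p=\pm1$. Hence $\wt S=S$, and \eqref{eq:sigma} gives $\wt\rho=\rho$ on
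$S$. It remains to let $\eta\to0$.
\end{proof}

\begin{remark}{\rm
The recovery of a finite structure from counts of homomorphisms goes back to Lov\'asz \cite{Lo}. The last paragraph of
the proof is a labelled version of Ryabchenko's theorem that a locally finite Cayley graph of $\bbZ$ determines its
connection set; see \cite[Theorems 5.1 and 5.3]{Mo}. Without local finiteness that statement fails
\cite[Proposition 2.2]{Mo}. Here the threshold $\eta$ restores local finiteness, because $r(j)\to0$.}
\end{remark}

\section{Rates for multiplicative WFs}

To apply Theorem \ref{T:rig} to a GP we need the following fact, of a standard type in the theory of Toeplitz
matrices (cf.\ \cite{TZ}).

\begin{lemma}\label{L:Toep}
For any spectral measure $\mu$, and $u=1/(1+s)$, we have $\|(\tI+\tC_n)^{-1}-\tT_n(u)\|_\HS^2=o(n)$.
\end{lemma}

\begin{proof}
Put $\tA=\tI+\tC_n$ and $\tT=\tT_n(w)$, where $w$ is a real even trigonometric polynomial. As $\tA\ge\tI$,
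$$\|\tT-\tA^{-1}\|_\HS^2\le\tr\big[(\tT-\tA^{-1})\tA(\tT-\tA^{-1})\big]=\tr(\tT\tA\tT)-2n\av w+\tr\tA^{-1}.$$
The diagonal entries of $\tT\tA\tT$ are bounded, and all but a bounded number of them equal
$\av{w^2}+\int w^2\rd\mu$. By \eqref{eq:Sz}, the right side divided by $n$ tends to
$$\delta(w)=\av{(w-u)^2(1+s)}+\int w^2\rd\mu_{\rm sing}.$$
Also $\|\tT-\tT_n(u)\|_\HS^2\le n\delta(w)$. Redefine $u$ as $0$ on a symmetric Lebesgue null set carrying
$\mu_{\rm sing}$. Then $\delta(w)$ is the squared distance from $w$ to $u$ in ${\rm L}_2(\rd\theta/2\pi+\mu)$, and so
can be made arbitrarily small.
\end{proof}

Below, $Z_j$, $j\in\bbZ$, are IID $\rN(0,1)$ variables, and $Z=Z_0$.

\subsection{Primary rates}

\begin{theorem}\label{T:primary}
Let $\BX$ and $\wt\BX$ be real zero-mean stationary GPs with finite SE rates.
\begin{description}
\item[{\rm(I)}] If they have the same primary rates, then there exist a spectral density $s_*$ and positive integers
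$m$, $\wt m$ such that $s(\theta)=s_*(m\theta)$ and $\wt s(\theta)=s_*(\wt m\theta)$ a.e.
\item[{\rm(II)}] Suppose that both are regular. Then they have the same primary rates iff there exist a regular GP
$\BX_*$ and positive integers $m$, $\wt m$ such that $\BX$ and $\wt\BX$ are distributed as $\BX_*^{[m]}$ and
$\BX_*^{[\wt m]}$.
\end{description}
\end{theorem}

\begin{proof}
Choose $\beta\ge1$ such that $\tau=\beta/(1+\beta)$ is a zero of neither $J$ nor $\wt J$. For a real $V\in\cT$ consider
the WFs
\begin{equation}\label{eq:test}
\vphi_{\eps,b}(x)=\bbE\,\psi_{\eps,b}(x+Z),\qquad\psi_{\eps,b}(y)=\exp\Big[-\frac{\beta y^2}2+\eps V(y)+by\Big].
\end{equation}
They belong to $\cW$, and $\vphi_{0,0}$ is a constant multiple of $\vphi_\tau$. Take $(Z_j)$ independent of $\BX$ and put
$Y_j=X_j+Z_j$. Then $\Xi_n(\vphi_{\eps,b})=\bbE\prod_j\psi_{\eps,b}(Y_j)$. Absorbing the quadratic term into the
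Gaussian PDF of $(Y_j)$, we get
$$\Xi_n(\vphi_{\eps,b})=\Xi_n(\vphi_{0,0})\,\cZ_n(\eps,b)\qquad\hbox{with}\qquad\tQ_n=\beta\tI+(\tI+\tC_n)^{-1}.$$
By Lemma \ref{L:Toep}, $(\tQ_n)$ has symbol $q=\beta+1/(1+s)$. Since $\frac1n\log\Xi_n(\vphi_{0,0})$ converges,
\begin{equation}\label{eq:PP}
\cP_V(\eps,b)=\rP(\vphi_{\eps,b})-\rP(\vphi_{0,0}).
\end{equation}

Let us check that $\vphi_{\eps,b}$ is admissible for small $\eps$ and $b$. Suppose that
$|\eps|\,\|V'\|_\infty+|b|\le\eta$, where $0<\eta\le1/4$. Write $\bbP_{\eps,b}$ and $\bbE_{\eps,b}$ for $\bbP_\vphi$
and $\bbE_\vphi$ with $\vphi=\vphi_{\eps,b}$. Tilt the joint law of the strings $(X_j)$ and $(Y_j)$ by
$\prod_j\psi_{\eps,b}(Y_j)$. The first marginal becomes $\bbP_{\eps,b}$, the second becomes the measure $\lambda$ from
\eqref{eq:lamnu}, and the conditional law of $(X_j)$ given $(Y_j)$ is unchanged. The data-processing inequality and
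\eqref{eq:BE} give
$$D(\bbP_{\eps,b}\|\bbP_{0,0})\le D(\lambda\|\gamma_n)\le n\eta^2/2 .$$
Under $\bbP_{0,0}$ the form $\Theta_n$ is distributed as $\sum_i\alpha_iZ_i^2$, where $\alpha_i\in(0,1]$ are the
eigenvalues of $(\tI+\tau\tC_n)^{-1}$. Hence $\log\bbE_{0,0}\exp[\pm\eta(\Theta_n-\bbE_{0,0}\Theta_n)]\le2n\eta^2$, and
\eqref{eq:ent} yields $|\bbE_{\eps,b}\Theta_n-\bbE_{0,0}\Theta_n|\le3n\eta$. By \eqref{eq:Jn} and \eqref{eq:Jtau}, all
limit points of $J_n(\vphi_{\eps,b})/n$ lie within $2\eta$ of $J(\tau)\ne0$. So for small $\eta$ the WF
$\vphi_{\eps,b}$ is admissible for $\BX$, and likewise for $\wt\BX$.

Now assume that the primary rates are the same. By \eqref{eq:PP}, $\cP_V=\wt\cP_V$ near $(0,0)$ for every real
$V\in\cT$, and Theorem \ref{T:rig} applies. Define $s_*$ by $q_*=\beta+1/(1+s_*)$. The map $\theta\mapsto m\theta$
preserves the Lebesgue measure on $\bbT$, so $s_*$ has the same distribution as $s$. In particular, $s_*$ and
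$\log s_*$ are integrable. This proves (I) and the `only if' part of (II). The `if' part follows from \eqref{eq:inter}.
\end{proof}

\begin{remark}{\rm
Theorem \ref{T:primary} covers long-memory processes, such as fractional Gaussian noise, as well as spectral densities
which are nowhere continuous. Only the WFs \eqref{eq:test} with arbitrarily small $\eps$ and $b$ are needed. We do not
claim that the upper limits in \eqref{eq:B0} are limits in this generality.}
\end{remark}

\subsection{Secondary rates}

\begin{theorem}\label{T:secondary}
Let $\BX$ and $\wt\BX$ be regular zero-mean GPs with the same primary rates. Fix $\tau>0$ with $J(\tau)\ne0$. If
$\wt H_n(\vphi_\tau)/H_n(\vphi_\tau)\to1$, then $\BX$ and $\wt\BX$ have the same law. In particular, this holds if the
secondary rates $\rB_1(\vphi_\tau)$ and $\wt\rB_1(\vphi_\tau)$ exist and are finite, non-zero and equal.
\end{theorem}

\begin{proof}
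Take $\BX_*$, $m$ and $\wt m$ from Theorem \ref{T:primary}. Then $J=\wt J$, so by \eqref{eq:Jtau} the hypothesis means
that $\wt\Xi_n(\vphi_\tau)/\Xi_n(\vphi_\tau)\to1$. Suppose that the laws differ. Then $\BX_*$ is not IID, and we may
assume that $m<\wt m$.

Let $v_i$ be the variance of the error in predicting a digit of $\sqrt\tau\,\BX_*+(Z_j)$, with independent summands, from
the $i$ preceding digits. The sequence $v_i$ is non-increasing, and it is not constant because $\BX_*$ is not IID. We have
$\det(\tI+\tau\tC_n)=\prod_{0\le i<n}v_{\lfloor i/m\rfloor}$, and similarly for $\wt\BX$. Therefore
$$\bigg[\frac{\wt\Xi_n(\vphi_\tau)}{\Xi_n(\vphi_\tau)}\bigg]^2
=\prod_{0\le i<n}\frac{v_{\lfloor i/m\rfloor}}{v_{\lfloor i/\wt m\rfloor}} .$$
Every factor is at most $1$. If $p$ is the least index with $v_p<v_0$, then the factor with $i=mp$ equals $v_p/v_0<1$.
So the product does not tend to $1$, a contradiction.
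\end{proof}

\begin{example}{\rm
Take the Markov GP $X_{j+1}=\alpha X_j+Z_{j+1}$, $0<|\alpha|<1$, considered in \cite[Section 4.3]{SS}. Here $h>1/2$, so
all WFs in $\cW$ are admissible. Since $C(1)\ne0$, this process is not a non-trivial interleaving. By Theorem
\ref{T:primary}, the regular GPs sharing its primary rates are exactly the seasonal autoregressions
$$X_{j+m}=\alpha X_j+Z_{j+m},\qquad m=1,2,\ldots.$$
With $v_i$ as above and $v_\infty=\lim v_i$, the sum $\mathcal E=\sum_{i\ge0}\log(v_i/v_\infty)$ is positive. It is
finite by the strong Szeg\H{o} theorem for smooth positive symbols \cite{GS}. The secondary rate of the $m$th process is
$\rB_1(\vphi_\tau)=J(\tau)\,v_\infty^{-1/2}e^{-m\mathcal E/2}$, from which $m$ can be read off.}
\end{example}

\subsection{Empirical distributions}

\begin{theorem}\label{T:LD}
Let $\BX$ and $\wt\BX$ be regular zero-mean GPs with bounded spectral densities. Suppose that
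$\rP(e^\psi)=\wt\rP(e^\psi)$ for all bounded continuous $\psi$. Then $\BX$ and $\wt\BX$ are interleavings of one regular
GP. In particular, this conclusion holds if their empirical distributions $\frac1n\sum_{0\le j<n}\delta_{X_j}$ and
$\frac1n\sum_{0\le j<n}\delta_{\wt X_j}$ satisfy large deviation principles in the weak topology with the same good rate
function.
\end{theorem}

\begin{proof}
Choose $a>0$ with $1+s\le a^2$ and $1+\wt s\le a^2$. We first extend the hypothesis to continuous $\psi$ with
$|\psi(x)|\le c(1+|x|)$. Let $\psi_M$ be $\psi$ truncated at the levels $\pm M$. Then
$|\psi(x)-\psi_M(x)|\le\delta_Mx^2$ for large $M$, where $\delta_M\to0$. With $\alpha=1/(4a^2)$ we have
$|\psi_M|\le|\psi|\le c+\alpha x^2/2$ and $\bbE\exp(\alpha\sum_jX_j^2)\le2^{n/2}$. So the event $\sum_jX_j^2>Ln$
contributes at most $2^{n/2}e^{(c-\alpha L/2)n}$ to $\Xi_n(e^\psi)$ and to $\Xi_n(e^{\psi_M})$. By Jensen's inequality both
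partition functions are at least $e^{-c'n}$, with $c'$ independent of $M$. Thus for a large $L$, independent of $M$, this
event is negligible, and $|\rP(e^\psi)-\rP(e^{\psi_M})|\le L\delta_M$. The same is true for $\wt\BX$, and the extension
follows.

Apply it to
$$\psi(x)=\log\bbE\exp\Big[\eps V\Big(\frac{x+Z}a\Big)+b\,\frac{x+Z}a\Big].$$
Then $\Xi_n(e^\psi)=\cZ_n(\eps,b)$ for $\tQ_n=a^2(\tI+\tC_n)^{-1}\ge\tI$. By Lemma \ref{L:Toep}, this sequence has symbol
$a^2/(1+s)$. Theorem \ref{T:rig} gives the first assertion. The second follows from Varadhan's lemma
\cite[Theorem 4.3.1]{DZ}, which expresses $\rP(e^\psi)$ through the rate function for bounded continuous $\psi$.
\end{proof}

By \cite{DV} and the contraction principle, such a large deviation principle holds for every regular GP with a continuous
spectral density.

\subsection{The role of the assumptions}

Our last two examples show that regularity cannot be weakened to ergodicity in Theorem \ref{T:primary}(II), and that both
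processes must be assumed Gaussian.

\begin{example}{\rm
Let $\mu_0$ be a symmetric, singular, non-atomic finite measure with $\mu_0([-\delta,\delta])\ge c\,\delta^{2/3}$ for small
$\delta$. Any positive multiple of the symmetrised middle-third Cantor measure will do. Let $X_j=Z_j+W_j$, where $(W_j)$ is
an independent GP with spectral measure $\mu_0$. Then $\BX$ is ergodic, as its spectral measure has no atoms, and
$h=\frac12\log(2\pi e)>\frac12$. We claim that for all $\vphi\in\cW$
\begin{equation}\label{eq:sing}
\rB_0(\vphi)=\sup_{u\in\bbR}\log\bar\vphi(u),\qquad\hbox{where }\bar\vphi(u)=\bbE\vphi(u+Z).
\end{equation}
So the primary rates do not depend on $\mu_0$. They do not even determine the variance of $X_0$.

By Lemma \ref{L:adm} it suffices to consider $\Xi_n(\vphi)=\bbE\prod_j\bar\vphi(W_j)$, and the upper bound is clear. For the
lower bound fix $u$ and $\tau>0$. Let $\Gamma_n$ be the covariance matrix of $(W_0,\ldots,W_{n-1})$; it is invertible since
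$\mu_0$ has infinite support. Put $I_n=[-n^{-5/4},n^{-5/4}]$ and
$$w_j=\frac u{\mu_0(I_n)}\int_{I_n}\cos(j\theta)\,\mu_0(\rd\theta),\qquad0\le j<n .$$
Then $\max_j|w_j-u|\to0$. By the Cauchy--Schwarz inequality,
$(\by^\rT w)^2\le u^2\,\by^\rT\Gamma_n\by/\mu_0(I_n)$ for all $\by$, whence
$w^\rT\Gamma_n^{-1}w\le u^2/\mu_0(I_n)=o(n)$. The law $\nu=\rN(w,(\Gamma_n^{-1}+\tau\tI)^{-1})$ satisfies
$$2D\big(\nu\|\rN(0,\Gamma_n)\big)=\log\det(\tI+\tau\Gamma_n)+\tr(\tI+\tau\Gamma_n)^{-1}-n+w^\rT\Gamma_n^{-1}w=o(n),$$
by \eqref{eq:Sz} with zero spectral density. So \eqref{eq:ent} gives
$\log\Xi_n(\vphi)\ge\sum_j\bbE_\nu\log\bar\vphi(y_j)-o(n)$. Under $\nu$ each coordinate $y_j$ is Gaussian with mean $w_j$
and variance at most $1/\tau$. The function $\log\bar\vphi$ is continuous and of at most quadratic growth. Letting
$n\to\infty$ and then $\tau\to\infty$ proves \eqref{eq:sing}.}
\end{example}

\begin{example}{\rm
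Let $p$ be the $\rN(0,1)$ PDF. Concatenate IID pairs with PDF $p(x)p(y)[1+\frac12\sin(x-y)]$, and shift the resulting
sequence by one step with probability $1/2$. This gives a stationary ergodic process which is not Gaussian. By antisymmetry
of the sine, each complete pair contributes $[\bbE\vphi(Z)]^2$ to the partition function, so
$\Xi_n(\vphi)\asymp[\bbE\vphi(Z)]^n$. Further, $-\log f_n(\bx)-|\bx|^2/2$ lies between $n/2$ and $2n$, and the second moments
of the digits under $\bbP_\vphi$ are bounded. Hence $H_n(\vphi)\asymp n\,\Xi_n(\vphi)$ and
$\rB_0(\vphi)=\log\bbE\vphi(Z)$ for all $\vphi\in\cW$, exactly as for the IID process $(Z_j)$.}
\end{example}

\end{document}
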